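# One integral for both privacy bounds of SPEED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the per-query differential privacy guarantee of SPEED, a collaborative learning protocol due to Grivet Sébert, Pinot, Zuber, Gouy-Pailler and Sirdey. The guarantee consists of two bounds on the cost of a noisy argmax when only part of the distributed noise is secret. We obtain both, with the same constants and hypotheses, by estimating a single integrand in two ways. The argument uses Hölder's inequality and the fact that the noise density decreases away from the origin. It also yields an intermediate bound that is at least as good as either of the original ones.

## 1 Introduction

**Application scenario.** Several data holders, the *teachers*, want to label public samples for a *student* without exposing their own models. In SPEED [1], each teacher perturbs its vote and encrypts it, and a server computes the winning class on the ciphertexts. The perturbations are calibrated so that they add up to a Laplace noise.

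**Threat model.** Some teachers may disclose their noise or fail to add it. The noise that remains secret is then no longer Laplace, and the classical analysis of the noisy argmax does not apply. The main theorem of [1] bounds the privacy cost of a query in terms of the proportion $\tau$ of secret contributions. One bound holds for every $\tau\in(0,1)$, and a second holds for $\tau>\frac12$.

**Our contribution.** The theorem amounts to bounding a ratio $g$ of two tail probabilities. The original proof, which is the only one we know of, does so in four stages [1, Appendix A.2]:

1. It proves that an auxiliary ratio is monotone, by differentiating under the integral sign and symmetrising a double integral.
2. It locates a maximiser of $g$ from the sign of $g'$.
3. It derives the first bound from the variations of a further function.
4. It derives the second by computing $g''$ and showing, by contradiction, that $g$ is concave between its maximiser and $0$.

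We replace these stages with one application of Hölder's inequality and one integral identity for $g(t)-g(0)$. No maximiser, second derivative or concavity of $g$ is needed, and no result of [1] is assumed.

**Outline of the paper.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results and sketches the argument, and Section 5 lists two open questions. The complete proofs are in Appendix A.

## 2 Related work

**Noisy argmax.** The teacher–student architecture comes from PATE [2]. Reducing the privacy of a noisy argmax to a tail ratio is the argument of Dwork and Roth [3, Claim 3.9], adapted to the present setting in [1, Lemma 1]. Our Lemma 1 is the same reduction, included for completeness. Shekelyan and Loukides [4] treat any noise whose tail function has a Lipschitz logarithm. That condition fails here when $\tau\le\frac12$, because the density is unbounded at $0$.

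**Distributed noise.** Harrison and Manurangsi [5] study a discrete analogue of the noise of SPEED. They show that its mass function is decreasing and log-convex on the positive half-line by writing it as a sum of such functions, and they deduce a bound on ratios of masses. Our Lemma 2 is close in spirit. For the continuous noise, however, ratios of densities are unbounded when $\tau\le\frac12$, so we work with tails.

**Log-convexity and ratios.** It is classical that mixtures preserve log-convexity. In reliability theory, this is the stability of decreasing hazard rates under mixing [6], and Lemma 2 uses the standard proof by Hölder's inequality. Log-convexity is also implicit in [1, Lemma 2]. Studying a ratio $N/D$ through a difference $N-cD$ is a familiar device of fractional programming [7]. Our observation is that the choice $c=g(0)$ produces both constants of [1] exactly.

## 3 Preliminaries

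### 3.1 Differential privacy

A database $d$ is a list of $n$ teachers. On a given query, each teacher votes for a class in $[K]=\{1,\dots,K\}$, where $K\ge2$, and $n_k$ is the number of votes for class $k$. Databases $d,d'$ are *adjacent* when one is obtained from the other by replacing a teacher. Their counts then satisfy $|n_k-n'_k|\le1$ for all $k$.

**Definition 1.** A mechanism $\mathcal A$ with values in $[K]$ is *$(\epsilon,0)$-differentially private* if
$$\mathbb P[\mathcal A(d)=k]\le e^\epsilon\,\mathbb P[\mathcal A(d')=k]$$
for all adjacent $d,d'$ and all $k\in[K]$.

### 3.2 The aggregation mechanism

Fix $\gamma>0$. For each class, each teacher contributes the difference of two Gamma variables of shape $1/n$ and scale $1/\gamma$, all these variables being independent. The mechanism $\mathcal A$ returns the class with the largest noisy count. As in the theorem of [1], this argmax is taken to be exact.

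Consider an entity $\mathcal E$ that knows the noise of all but $\tau n$ teachers. Privacy *from the point of view of $\mathcal E$* means that Definition 1 holds for every fixed value of the known noise. The shapes of independent Gamma variables of equal scale add up, so
$$\mathcal A(d)=\operatorname*{argmax}_{k\in[K]}\,(n_k+z_k+Y_k).$$
Here the $z_k$ are constants, namely the known noise. The $Y_k$ are independent copies of $Y=G_1-G_2$, where $G_1$ and $G_2$ are independent with density
$$p(x)=\frac{\gamma^\tau}{\Gamma(\tau)}\,x^{\tau-1}e^{-\gamma x},\qquad x>0.$$
The law of $Y$ is called the generalised Laplace distribution. We write $f$ for its density and $S(t)=\mathbb P[Y>t]$ for its tail function.

## 4 Differential privacy analysis

**Robustness against colluding teachers.** For $v>0$ and $t\in\mathbb R$, set
$$I(v)=\int_0^{+\infty}(x+v)^{\tau-1}x^{\tau-1}e^{-2x}\,dx,\qquad
g(t)=\frac{\int_{\gamma t}^{+\infty}e^{-|v|}I(|v|)\,dv}{\int_{\gamma(t+2)}^{+\infty}e^{-|v|}I(|v|)\,dv}.$$
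The absolute values matter only for $t<0$, where they follow the convention of [1, Appendix A.2].

**Theorem 1** ([1, Theorem 2]). *Let $\gamma>0$ and $\tau\in(0,1)$. From the point of view of $\mathcal E$, the following hold.*

*(i) The mechanism $\mathcal A$ is $(\epsilon,0)$-differentially private for*
$$\epsilon=\log\left(1+2\,\frac{\int_0^{\gamma}e^{-v}I(v)\,dv}{\int_{2\gamma}^{+\infty}e^{-v}I(v)\,dv}\right).$$

*(ii) If $\tau>\frac12$, then $I(0)$ is finite and $g$ has a derivative at $0$, equal to*
$$g'(0)=\gamma\,\frac{\frac{\Gamma(\tau)^2}{2}e^{-2\gamma}I(2\gamma)-I(0)\int_{2\gamma}^{+\infty}e^{-v}I(v)\,dv}{\left(\int_{2\gamma}^{+\infty}e^{-v}I(v)\,dv\right)^2}.$$
*In this case $\mathcal A$ is $(\epsilon',0)$-differentially private for $\epsilon'=\min\left[\epsilon,\ \log\big(g(0)-g'(0)\big)\right]$.*

Both parts come from the next bound, in which $\phi^+=\max(\phi,0)$.

**Proposition 1.** *Let $\phi(u)=f(u)-g(0)f(u+2)$ for $u\notin\{-2,0\}$. For all $t\in\mathbb R$,*
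$$g(t)\le M:=g(0)+\frac1{S(2)}\int_{-1}^0\phi^+(u)\,du.$$

*Sketch of proof of both statements.* We have $g(t)=S(t)/S(t+2)$, and the logarithm of any upper bound on $g$ is a privacy guarantee. For $t\ge0$, Hölder's inequality gives $g(t)\le g(0)$. For $t<0$, we use the identity $g(t)-g(0)=\frac1{S(t+2)}\int_t^0\phi$ and note that $\phi\le0$ to the left of $-1$. This proves the proposition. On $(-1,0)$, bounding $\phi^+(u)$ by $f(u)-f(u+2)$ gives (i), and bounding it by $\phi(0)$ gives (ii).

**Remark.** The proof shows that $\log M$ is itself a privacy guarantee, no larger than $\epsilon$ or $\epsilon'$. It also applies unchanged to $\tau=1$. In that case $g(0)=e^{2\gamma}$ and $\phi(u)=\frac\gamma2(e^{\gamma u}-e^{-\gamma u})\le0$ on $(-1,0)$. Hence $\log M=2\gamma$, the classical guarantee for Laplace noise, with no passage to the limit.

## 5 Conclusion and open questions for further works

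The two privacy bounds of SPEED are relaxations of one integral. Two questions are left open. The first is the exact privacy cost for a given number of classes: Lemma 1 allows every count to move, although replacing a teacher moves at most two. The second, already raised in [1], is the effect on privacy of the small errors made by the homomorphic argmax.

## Appendix A. DP guarantee per query

**Preliminaries on the generalised Laplace distribution.** Up to an additive constant, $\log p(x)=-\gamma x-(1-\tau)\log x$. Thus $p$ is decreasing and log-convex on $(0,+\infty)$. For $u\neq0$, the convolution formula and the substitution $x=\gamma y$ give
$$f(u)=\int_0^{+\infty}p(|u|+y)\,p(y)\,dy=\frac{\gamma}{\Gamma(\tau)^2}\,e^{-\gamma|u|}I(\gamma|u|).\tag{1}$$
The first expression shows that $f(u)$ is a positive, decreasing function of $|u|$. In particular $S(0)=\frac12$. The second gives
$$S(t)=\frac1{\Gamma(\tau)^2}\int_{\gamma t}^{+\infty}e^{-|v|}I(|v|)\,dv,\qquad\text{hence}\qquad g(t)=\frac{S(t)}{S(t+2)}\ge1.\tag{2}$$

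**Lemma 1.** *If $g\le C$ on $\mathbb R$, then $\mathcal A$ is $(\log C,0)$-differentially private from the point of view of $\mathcal E$.*

*Proof.* Fix adjacent databases $d,d'$ and a class $k$. Let
$$T=\max_{j\ne k}\,(n_j+z_j+Y_j)-n_k-z_k,$$
and define $T'$ likewise from the counts of $d'$, with the same noise. Each count moves by at most $1$, so $T'\le T+2$. Ties have probability zero, and otherwise $\mathcal A(d)=k$ exactly when $Y_k>T$. Since $Y_k$ is independent of $(T,T')$,
$$\mathbb P[\mathcal A(d)=k]=\mathbb E[S(T)]\le C\,\mathbb E[S(T+2)]\le C\,\mathbb E[S(T')]=C\,\mathbb P[\mathcal A(d')=k].\qquad\square$$

**Lemma 2.** *For all $t>0$, $g(t)\le g(0)$.*

*Proof.* By (1), for $s\ge0$,
$$S(s)=\int_0^{+\infty}\!\!\int_0^{+\infty}p(s+x+y)\,p(y)\,dx\,dy.$$
Let $b=t+2$ and $\lambda\in(0,1)$. Log-convexity gives $p(\lambda b+w)\le p(w)^{1-\lambda}p(b+w)^{\lambda}$ for $w=x+y>0$. Hölder's inequality for the measure $p(y)\,dx\,dy$ then yields
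$$S(\lambda b)\le S(0)^{1-\lambda}S(b)^{\lambda}.$$
Multiplying the cases $\lambda=t/b$ and $\lambda=2/b$, we get $S(t)S(2)\le S(0)S(t+2)$. $\square$

**Proof of Proposition 1.** Since $S(0)=g(0)S(2)$, we have $\int_t^0\phi=S(t)-g(0)S(t+2)$ for every real $t$. Equivalently,
$$g(t)-g(0)=\frac1{S(t+2)}\int_t^0\phi(u)\,du.\tag{3}$$
If $u\le-1$, then $|u+2|\le|u|$. Hence $f(u)\le f(u+2)$ and, as $g(0)\ge1$, $\phi(u)\le0$.

For $t\le0$, the integral in (3) is therefore at most $\int_{-1}^0\phi^+$, which is non-negative. Moreover $S(t+2)\ge S(2)$, so $g(t)\le M$. For $t>0$, Lemma 2 gives $g(t)\le g(0)\le M$. $\square$

**Proof of Theorem 1.** By Lemma 1 and Proposition 1, it is enough to bound $M$.

*(i)* For $u\in(-1,0)$ we have $f(u)\ge f(u+2)$. Together with $g(0)\ge1$, this gives $\phi^+(u)\le f(u)-f(u+2)$. Using $S(0)=S(2)+\int_0^2f$ and the evenness of $f$, we obtain
$$M\le1+\frac{\int_0^2f+\int_0^1f-\int_1^2f}{S(2)}=1+2\,\frac{\int_0^1f}{S(2)}.$$
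By (1) and (2), the right-hand side is $e^\epsilon$.

*(ii)* Let $\tau>\frac12$. For all $v\ge0$, the integrand of $I(v)$ is dominated by the integrable function $x^{2\tau-2}e^{-2x}$. So $I$ is finite and continuous on $[0,+\infty)$, and $f$ and $\phi$ extend continuously to $\mathbb R$. Dividing (3) by $t$ and letting $t\to0$ shows that $g'(0)$ exists and that
$$g'(0)=-\frac{\phi(0)}{S(2)}=\frac{\frac12f(2)-f(0)S(2)}{S(2)^2}.$$
Substituting (1) and (2) gives the stated formula for $g'(0)$.

Lemma 2 implies $g'(0)\le0$, that is, $\phi(0)\ge0$. For $u\in(-1,0)$ we have $f(u)\le f(0)$ and $f(u+2)\ge f(2)$, so $\phi^+(u)\le\phi(0)$. Consequently,
$$M\le g(0)+\frac{\phi(0)}{S(2)}=g(0)-g'(0).$$
Combined with (i), this gives $\log M\le\epsilon'$. $\square$
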